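# The Optimal Size of Transferable Architectures for Dense Linear Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Architecture pruning looks for a sparse network whose wiring is chosen once and whose weights are retrained on each new task. We determine how small such a network can be when it is linear, its weights are arbitrary real numbers, and the tasks are dense $n\times n$ matrices. Counting parameters suggests that order $n^2$ connections are needed. We construct a single architecture with $O(n^2/\log n)$ connections that approximates **every** $n\times n$ matrix to any fixed relative error, in both the operator and the Frobenius norm. For depth at most $L$, with $2\le L\le n$, and relative Frobenius error $\varepsilon\le 1/2$, the optimal size is

$$\Theta\!\left(n^2\,\frac{\log(1/\varepsilon)}{\log(L/\varepsilon)}\right).$$

We then consider the smallest architecture that fits $K$ independent Gaussian source tasks to a fixed error, and show that it starts to transfer when $K$ is of order $\log n/\log L$. The results concern the existence of weights, not their discovery by gradient descent.

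## 1 Introduction

**Motivation.** Colombo and Gao (2021) propose to prune a large network on a source task, discard its weights, and retrain the remaining connections on a new task. They aim at transferable architectures of arbitrarily low complexity, and conjecture that their objective separates the architecture from its weights. This raises two questions. How small can a transferable architecture be? And when is the smallest architecture for the source data transferable?

Both are nontrivial for a single dense layer. Wiring can store information, so a quantized $n\times n$ matrix can be computed with $O(n^2/\log n)$ connections chosen for that matrix (Lupanov, 1956). A transferable architecture must store the whole task in its weights. With $o(n^2)$ connections, a linear network spans a set of matrices of dimension $o(n^2)$, and its output is affine in each weight. There is no apparent way for one weight to stand in for many matrix entries.

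**In this paper.** We show that depth provides a way. For linear networks of depth at most $L$, with $2\le L\le n$, and a fixed relative error $\varepsilon\le1/2$, we prove the following.

1. One architecture with $O(n^2/\log L)$ connections approximates every $n\times n$ matrix (Theorem 2.1).
2. This order is necessary, even to fit half of all Gaussian matrices in the Frobenius norm (Theorem 2.2).
3. With high probability, the smallest architecture that fits $K$ independent Gaussian tasks has $\Theta\big(n^2/(\log L+K^{-1}\log n)\big)$ connections. On a new Gaussian task, it is asymptotically no better than the zero predictor if $K\ll\log n/\log L$. It keeps its accuracy if $K\gg\log n/\log L$ (Theorem 3.2).

Fixing the wiring in advance therefore costs a factor $\Theta(\log n/\log L)$ in size. At polynomial depth, it costs only a constant factor.

**Technical contribution.** The main contribution is the construction. Perturbing each of $T$ orthogonal factors by $T^{-1/2}$ can change their product by a constant relative amount, without changing its norm. Each weight then has about $\sqrt T$ distinguishable values. We insert random rotations between the factors to prevent different perturbations from cancelling. These rotations are dense, and would cost more connections than we save. We therefore use the same rotations in many blocks of the target and apply them together by fast matrix multiplication. A recursion on singular values then upgrades the Frobenius guarantee to the operator norm.

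**Related Work.** **Fixed sparse architectures** include kaleidoscope matrices, which represent any matrix with $s\ge n$ nonzero entries using $O(s\log n)$ weights (Dao et al., 2020), and random masks, which represent a target after it is widened (Gadhikar et al., 2023). Isakov and Kinsy (2020) compare fixed topologies for deep linear networks. Ye and Lim (2016) factor every matrix into Toeplitz matrices with $\Theta(n^2)$ parameters, the order forced by dimension for exact representation. We know of no earlier fixed linear architecture with $o(n^2)$ connections that approximates all matrices.

**Task-specific architectures** of size $O(n^2/\log n)$ go back to Lupanov (1956), whose construction we use in Theorem 3.2. Müller et al. (2021) develop a lossy counterpart for real matrices. Frerix and Bruna (2019) show that $o(n^2/\log n)$ Givens rotations cannot approximate a typical orthogonal matrix. Kumar et al. (2024) study the information that a pruning mask stores about its training data.

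**Nonlinear approximation theory** gives lower bounds in terms of the number of parameters times the logarithm of the degree (Vitushkin, 1961; Warren, 1968). Theorem 2.2 is a bound of this classical type, which we prove by a moment method in the style of Barvinok (2002). What is new is that linear networks attain it. Deep ReLU networks can beat parameter counts by extracting digits from their weights (Bartlett et al., 1998; Yarotsky, 2018), but that technique needs nonlinear activations.

Two further ingredients are borrowed. Successive approximation with random codebooks comes from lossy compression (Venkataramanan et al., 2014). Using fast matrix multiplication (Strassen, 1969) to share the cost of many copies of one linear map is a classical observation in circuit complexity (see Paul, 1976).

## 2 Methods

### 2.1 Problem formulation

An *architecture* $\mathcal A$ is a finite directed acyclic graph. It has $n$ input nodes with no incoming edges, $n$ other nodes, the outputs, with no outgoing edges, and any number of hidden nodes. Its *size* $|\mathcal A|$ is its number of edges, or connections. Its *depth* is the length of its longest path.

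An architecture is *layered* if the inputs form the first layer, the outputs form the last, and every edge joins consecutive layers. Layered architectures are the masks of a sufficiently wide fully connected parent network. Our construction is layered, while our lower bounds allow skip connections.

Given weights $\theta\in\mathbb R^{|\mathcal A|}$, each non-input node computes the weighted sum of its predecessors. The network computes a matrix $M_{\mathcal A}(\theta)$. Every connection counts towards the size, even if its weight is the same for all tasks.

A *task* is a nonzero matrix $G\in\mathbb R^{n\times n}$. For isotropic inputs $x$ and labels $Gx$, the squared loss of $M$ is $\|M-G\|_F^2$. The best relative error after retraining is

$$\operatorname{err}(\mathcal A,G)=\inf_\theta\frac{\|M_{\mathcal A}(\theta)-G\|_F}{\|G\|_F}\in[0,1].$$

A *Gaussian task* has independent $N(0,1)$ entries. Write $\|\cdot\|$ for the operator norm. We call $\mathcal A$ **$\varepsilon$-universal** if, for every $G$, there is a $\theta$ with

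$$\|M_{\mathcal A}(\theta)-G\|\le\varepsilon\,\frac{\|G\|_F}{\sqrt n}.\tag{1}$$

Since $\|E\|_F\le\sqrt n\|E\|$ for every $E$, condition (1) gives relative error at most $\varepsilon$ in both norms.

### 2.2 Products of rotations

Let $T$ be a large power of two, and put

$$k=T^{18},\qquad b=T^{15},\qquad r=Tb,\qquad R=\tfrac18\,Tkb\log T.\tag{2}$$

We cut the target into $k\times k$ blocks and approximate each block by a sum of *stages*. A stage computes

$$B+aZX_{\mathbf D},\qquad X_{\mathbf D}=D_TV_T\cdots D_1V_1.\tag{3}$$

The rotations $V_1,\dots,V_T$ and the matrix $Z$ are drawn once for each stage, and are shared by all blocks and all tasks. The other terms are fitted to the block. Here $a$ is a scalar, $B$ has rank at most $r$, and each $D_t$ is orthogonal and block diagonal with $b\times b$ blocks.

A stage will cost $O(Tkb)$ connections per block. It offers $e^R$ well-separated products $X_{\mathbf D}$, which is enough to remove a fraction of order $R/k^2$ of the squared error. Hence $O(k^2/R)$ stages halve the error, at a total cost of $O(k^2/\log T)$ connections per block.

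### 2.3 Size analysis

In the next two theorems, $n,L\ge2$ are integers, $0<\varepsilon\le1/2$, and $\Lambda=\min\{L,n\}$.

**Theorem 2.1.** *There is a layered $\varepsilon$-universal architecture of depth at most $L$ and size at most*

$$C\,n^2\,\frac{\log(1/\varepsilon)}{\log(\Lambda/\varepsilon)},$$

*where $C$ is an absolute constant.*

**Theorem 2.2.** *Let $\mathcal A$ have depth at most $L$. If $\operatorname{err}(\mathcal A,G)\le\varepsilon$ with probability at least $1/2$ over a Gaussian task $G$, then*

$$|\mathcal A|\ge\frac{n^2}{12}\,\frac{\log(1/\varepsilon)}{\log(\Lambda/\varepsilon)}.$$

Appendix A describes the construction, and Appendix B contains all proofs.

## 3 Transferability

### 3.1 A fixed connection budget

Define $\operatorname{gain}(\mathcal A)=\mathbb E[1-\operatorname{err}(\mathcal A,G)^2]$, the expected fraction of a Gaussian task's variance that $\mathcal A$ can explain. Keeping any $W$ entries of a single dense layer gives gain $W/n^2$. The next result determines how much a deeper architecture can improve on this.

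**Corollary 3.1.** *Let $L\ge2$ and $2\le W\le n^2$ be integers. The largest gain of an architecture of depth at most $L$ and size at most $W$ is, up to absolute constant factors,*

$$\min\left\{1,\ \frac{W\log\min\{L,W\}}{n^2}\right\}.$$

The upper bound applies to any mask learned independently of the new Gaussian task, whatever the pruning algorithm.

### 3.2 The number of source tasks

We now solve the pruning problem exactly. Given independent Gaussian source tasks $G_1,\dots,G_K$, let $\widehat{\mathcal A}$ be any solution of

$$\min|\mathcal A|\quad\text{subject to}\quad\operatorname{depth}(\mathcal A)\le L,\qquad\max_{i\le K}\operatorname{err}(\mathcal A,G_i)\le\varepsilon.\tag{4}$$

For $K=1$, this is an error-constrained form of the joint search over masks and weights of Colombo and Gao (2021). Write $\overline{\operatorname{err}}(\mathcal A)=\mathbb E_G\operatorname{err}(\mathcal A,G)$ for the error after retraining on a new Gaussian task.

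**Theorem 3.2.** *Fix $0<\varepsilon\le1/2$. Let $2\le L\le n$, $K\ge1$, and $K_*=\log n/\log L$. With probability tending to one as $n\to\infty$, uniformly in $K$ and $L$, every solution of (4) satisfies*

$$|\widehat{\mathcal A}|=\Theta_\varepsilon\!\left(\frac{n^2}{\log L+K^{-1}\log n}\right)\tag{5}$$

*and*

$$1-C_\varepsilon\frac K{K_*}\ \le\ \overline{\operatorname{err}}(\widehat{\mathcal A})\ \le\ \varepsilon+C_\varepsilon\sqrt{\frac{K_*}K}.\tag{6}$$

## 4 Discussion

### 4.1 Results

For dense linear tasks at fixed accuracy, a transferable architecture can be an arbitrarily small fraction of the size of a dense layer. The saving is logarithmic in the depth and stops at order $\log n$.

Exact pruning on one source task need not separate architecture from weights. If $L=n^{o(1)}$ and $K=1$, the solution of (4) has source error at most $\varepsilon$ and transfer error $1-o(1)$, although both tasks have the same distribution. Much of the source task has been stored in the wiring.

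The operator-norm guarantee also composes through nonlinearities. Consider a bias-free ReLU network with $H$ layers, all $n\times n$ and of operator norm at most one. Replace each layer by the linear architecture of Theorem 2.1, with $L=n$ and accuracy $\delta=\varepsilon/(2H)$. By induction over the layers, the error on the unit ball is at most $(1+\delta)^H-1\le\varepsilon$. Thus one wiring with $O(Hn^2\log(H/\varepsilon)/\log n)$ connections serves all such networks.

There are limitations. The constants are very large, and we give no efficient retraining algorithm. The weights must also depend discontinuously on the task. Indeed, if $|\mathcal A|<n^2$ and $\theta(G)$ is continuous on the unit sphere, the Borsuk–Ulam theorem gives a $G$ with $\theta(G)=\theta(-G)$. One of these two tasks then has relative error at least one. This is the argument of DeVore et al. (1989).

### 4.2 Directions

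- Can the size in Theorem 2.1 be attained with weights computable in polynomial time?
- Does a random mask with suitable layer-wise densities attain it? This would be a strong form of the reshuffling hypothesis examined by Colombo and Gao (2021).
- What is the optimal leading constant when $n\gg L\gg1$?

## A Algorithms

These algorithms give relative Frobenius error $1/2$ in dimension $n_0=k^{3/2}=T^{27}$. They are the building block for Theorem 2.1.

### A.1 Architecture construction

**input:** the parameters (2) and the number of stages $J=2\lceil4k^2/(c_0R)\rceil$, with $c_0$ from Lemma B.3.

**1.** Split the inputs and the outputs into $\sqrt k$ groups of size $k$ each. The pairs of groups define $k$ blocks.

**2.** For each stage, build the following branch.

- Give every block a copy of its input group, producing $k$ vectors in $\mathbb R^k$.
- For $t=1,\dots,T$, apply $V_t$ to all $k$ vectors with the network of Lemma B.1. Then apply a separate block-diagonal layer $D_t$ to each vector.
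- Apply $Z$ to all $k$ vectors with the network of Lemma B.1.
- Multiply each vector by its own scalar $a$ and add it to its output group.

**3.** For each stage and block, add a parallel branch with two dense factors and inner dimension $r$. Pad it with identity layers of width $r$ to the depth of the branch in step 2.

**output:** a layered architecture in which every block computes a sum of $J$ matrices of the form (3).

### A.2 Retraining

**input:** a target block $G$, the codebook $\mathcal C$ of Lemma B.2, and the matrices $V_1,\dots,V_T,Z$ of each stage.

**1.** Set $E=G$.

**2.** For each stage in turn, let $B$ be a truncated singular value decomposition of $E$ that keeps the top $r$ terms. Choose $a\in\mathbb R$ and $\mathbf D\in\mathcal C$ to minimize $\|E-B-aZX_{\mathbf D}\|_F$, and replace $E$ by this residual. Break ties by a fixed measurable rule.

**output:** the values of $B$, $a$ and $\mathbf D$ for all stages.

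## B Size analysis

### B.1 Definitions

Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $N=n^2$ and $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. Throughout, $T$ is a power of two exceeding a sufficiently large absolute constant.

We combine layered architectures in three ways.

- *Parallel composition* of architectures of equal depth at least two, with disjoint hidden nodes, adds their matrices.
- *Series composition* multiplies their matrices.
- *Padding* appends identity layers, each costing one connection per output.

Sizes add in each case. By fitting successive residuals, $j$ parallel copies of a $1/2$-universal architecture are $2^{-j}$-universal. The same holds for relative Frobenius error.

Scaling the weights that enter the outputs scales $M_{\mathcal A}$. Thus $\operatorname{err}(\mathcal A,\cdot)$ is scale invariant. On the unit sphere it is the distance to a set, so it is $1$-Lipschitz.

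We use five standard facts. For F1–F3 see Vershynin (2018), for F4 see Meckes (2019, Theorem 5.17), and for F5 see Harrow (2013).

- **F1.** A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $s$ with probability at most $e^{-s^2/2}$. A standard Gaussian $b\times b$ matrix has expected operator norm at most $2\sqrt b$.
- **F2 (Sudakov).** If $y_1,\dots,y_q$ have pairwise distances at least one and $Z$ is standard Gaussian, then $\mathbb E\max_i\langle Z,y_i\rangle\ge c\sqrt{\log q}$.
- **F3.** A centered $1$-Lipschitz function of a uniform point on the unit sphere of $\mathbb R^N$ is sub-Gaussian with variance proxy $C/N$.
- **F4.** Let $V_1,\dots,V_T$ be independent Haar matrices in $SO(k)$, with $k\ge3$. If $f$ is $\lambda$-Lipschitz for the metric $(\sum_t\|V_t-V_t'\|_F^2)^{1/2}$, then $\mathbb P(f\ge\mathbb Ef+s)\le\exp(-cks^2/\lambda^2)$.
- **F5.** If $z$ is uniform on the unit sphere of $\mathbb C^N$, then $\mathbb E[z^{\otimes t}(z^{\otimes t})^*]$ is the orthogonal projection onto symmetric tensors, divided by $\binom{N+t-1}{t}$.

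### B.2 Lemmas and proofs

**Lemma B.1 (Strassen).** *For $k$ a power of two, there is a layered architecture with $k^2$ inputs and outputs, size $O(k^{\log_27})$ and depth $2\log_2k+1$, with the following property. For every $V\in\mathbb R^{k\times k}$, its weights can be set to compute the map $Y\mapsto VY$ on $k\times k$ matrices.*

**Proof of Lemma B.1.** For $k=1$, use one edge. Otherwise, Strassen's identities express the quadrants of $VY$ as fixed linear combinations of seven products $V^{(i)}Y^{(i)}$. Here $V^{(i)}$ and $Y^{(i)}$ are fixed linear combinations of the quadrants of $V$ and of $Y$, respectively.

One layer of $O(k^2)$ edges forms the $Y^{(i)}$. Seven recursive copies multiply them by the $V^{(i)}$, and one more layer of $O(k^2)$ edges combines the results. The graph does not depend on $V$. Its size satisfies $S(k)=7S(k/2)+O(k^2)$, and each level adds two to the depth. $\square$

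**Lemma B.2.** *There is a set $\mathcal C$ of $\lceil e^R\rceil$ tuples $\mathbf D=(D_1,\dots,D_T)$ of orthogonal $k\times k$ matrices, block diagonal with $b\times b$ blocks, such that distinct tuples satisfy*

$$0\le\prod_{t=1}^T\frac{\operatorname{tr}(D_t^\top D_t')}k\le\frac14 .$$

**Proof of Lemma B.2.** Consider tuples $(S_1,\dots,S_T)$ of skew-symmetric matrices with the same block structure, under the metric $(\sum_t\|S_t-S_t'\|_F^2)^{1/2}$. This space has dimension $d=Tk(b-1)/2$.

Draw the free entries independently from $N(0,1/(400b))$. Each of the $T^4$ diagonal blocks is distributed as $(\Gamma-\Gamma^\top)/(20\sqrt{2b})$, with $\Gamma$ standard Gaussian. By F1, $\|\Gamma\|\le3\sqrt b$ with probability at least $1-e^{-b/2}$. Therefore

$$\Omega=\{\|S_t\|\le1/4\text{ for all }t\}$$

has probability at least $1/2$.

A ball of radius $\rho$ in $\mathbb R^d$ has volume at most $(2\pi e\rho^2/d)^{d/2}$, and hence standard Gaussian measure at most $(e\rho^2/d)^{d/2}$. In standardized coordinates, a ball of radius $\sqrt k$ in our metric has $\rho^2=200kb\le800d/T$. Its probability is thus at most $(800e/T)^{d/2}$.

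The balls of radius $\sqrt k$ around a maximal $\sqrt k$-separated subset of $\Omega$ cover $\Omega$. This subset therefore has at least

$$\tfrac12\left(\frac T{800e}\right)^{d/2}=\exp\!\Big(\big(\tfrac14-o(1)\big)Tkb\log T\Big)\ge\lceil e^R\rceil$$

elements. Keep $\lceil e^R\rceil$ of them.

Apply the Cayley transform $D=2(I+S)^{-1}-I$. It gives an orthogonal matrix with the same block structure, and

$$D-D'=2(I+S)^{-1}(S'-S)(I+S')^{-1}.$$

For $\|S\|\le1/4$, the singular values of $I+S$ lie in $[1,\sqrt{17/16}]$. Consequently $\|D-D'\|\le1$ and $\|D-D'\|_F^2\ge3\|S-S'\|_F^2$. Each factor

$$\frac{\operatorname{tr}(D_t^\top D_t')}k=1-\frac{\|D_t-D_t'\|_F^2}{2k}$$

is therefore positive. The product of the factors is at most $\exp\big(-\frac3{2k}\sum_t\|S_t-S_t'\|_F^2\big)\le e^{-3/2}<1/4$. $\square$

**Lemma B.3.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Fix $E\in\mathbb R^{k\times k}$. Draw $V_1,\dots,V_T$ from Haar measure on $SO(k)$ and a standard Gaussian $k\times k$ matrix $Z$, all independently. With probability at least $1-e^{-c_0R}$, one stage of Algorithm A.2 leaves a residual $E'$ with*

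$$\|E'\|_F^2\le(1-c_0R/k^2)\,\|E\|_F^2 .$$

**Proof of Lemma B.3.** We may assume $\|E\|_F=1$. Put $\eta=R/k^2=(\log T)/(8T^2)$. If $\|B\|_F^2\ge\eta$, subtracting $B$ is already enough.

Otherwise, $\|E-B\|^2\le\eta/r$ and $\|E-B\|_F^2\ge1/2$. The normalized remainder $H=(E-B)/\|E-B\|_F$ then satisfies

$$\|H\|_F=1,\qquad\|H\|^2\le\frac{2\eta}r\le\frac{\log T}k .$$

We first show that the unit vectors $Y_{\mathbf D}=HX_{\mathbf D}^\top$, for $\mathbf D\in\mathcal C$, are well separated. Fix distinct $\mathbf D,\mathbf D'$ and let

$$f(V_1,\dots,V_T)=\langle Y_{\mathbf D},Y_{\mathbf D'}\rangle=\operatorname{tr}\big(H^\top H\,X_{\mathbf D'}^\top X_{\mathbf D}\big).$$

For Haar $V$ and fixed $Q$, we have $\mathbb E[V^\top QV]=k^{-1}\operatorname{tr}(Q)\,I$. Integrating $V_T,V_{T-1},\dots,V_1$ in this order gives

$$\mathbb Ef=\prod_t\frac{\operatorname{tr}(D_t^\top D_t')}k\le\frac14 .$$

All factors of $X_{\mathbf D}$ and $X_{\mathbf D'}$ are orthogonal. Replacing $V_t$ by $V_t'$ therefore changes $f$ by at most $2\|H^\top H\|_F\|V_t-V_t'\|_F$. Since $\|H^\top H\|_F\le\|H\|$, the function $f$ is $2\sqrt T\|H\|$-Lipschitz. By F4,

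$$\mathbb P(f>1/2)\le\exp\!\left(-\frac{ck^2}{T\log T}\right)=\exp\!\left(-\frac{cT^{35}}{\log T}\right).$$

There are at most $4e^{2R}$ pairs, and $R=\frac18T^{34}\log T$. With probability at least $1-e^{-R}$, all pairwise inner products are thus at most $1/2$, and all pairwise distances are at least one.

Condition on such $V_1,\dots,V_T$. The function $Z\mapsto\max_{\mathbf D}\langle Z,Y_{\mathbf D}\rangle$ is $1$-Lipschitz. By F1 and F2, with probability at least $1-e^{-cR}$, some $\mathbf D$ satisfies

$$\langle ZX_{\mathbf D},H\rangle=\langle Z,Y_{\mathbf D}\rangle\ge c\sqrt R .$$

By F1, we also have $\|ZX_{\mathbf D}\|_F=\|Z\|_F\le2k$ with probability at least $1-e^{-k^2/2}$. On these events,

$$\min_a\|H-aZX_{\mathbf D}\|_F^2=1-\frac{\langle ZX_{\mathbf D},H\rangle^2}{\|Z\|_F^2}\le1-\frac{cR}{k^2}.$$

Multiply by $\|E-B\|_F^2\le1$, add the three failure probabilities, and choose $c_0$ small enough. $\square$

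**Lemma B.4.** *There is an integer $\ell=O(T\log T)$, with $\ell\ge2$, such that the following holds whenever $T^{27}$ divides $n$. Some layered architecture of depth $\ell$ and size at most $Cn^2/\log T$ approximates every $n\times n$ matrix with relative Frobenius error at most $1/2$.*

**Proof of Lemma B.4.** We first choose the shared matrices. Draw them independently for the $J$ stages, as in Lemma B.3. Run Algorithm A.2 on a fixed $k\times k$ matrix of unit Frobenius norm. No stage increases the residual. Conditional on the earlier stages, each stage achieves the contraction of Lemma B.3 with probability at least $1-e^{-c_0R}$.

If at least $J/2$ stages succeed, the final squared error is at most $\exp(-c_0RJ/(2k^2))\le e^{-4}<1/16$. The probability that at least $J/2$ stages fail is at most

$$2^Je^{-c_0RJ/2}\le2^Je^{-4k^2}\le e^{-3k^2}.$$

The unit sphere of $\mathbb R^{k\times k}$ has a $1/4$-net with at most $9^{k^2}<e^{3k^2}$ points. Some choice of the shared matrices therefore gives error at most $1/4$ at every net point. Fix this choice. Using the weights of the nearest net point, and rescaling $a$ and $B$, we approximate every $k\times k$ matrix with relative error at most $1/2$.

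The blocks in Algorithm A.1 have separate values of $B$, $a$ and $\mathbf D$, and squared Frobenius errors add over blocks. The same guarantee thus holds for every $n_0\times n_0$ matrix.

It remains to count connections. One stage, for all $k$ blocks together, has the following costs.

| Part | Connections |
|---|---|
| Copying inputs and adding to outputs | $2k^2$ |
| Block-diagonal layers | $Tk^2b$ |
| Applying $V_1,\dots,V_T,Z$ | $O(Tk^{\log_27})$ |
| Low-rank branches, with padding | at most $k(2kr+r\ell)$ |

The depth is $\ell=O(T\log k)=O(T\log T)$. Since $\log_27<17/6$ and $k^2b=k^{17/6}$, a stage costs $O(Tk^2b)$ connections. There are $J=O(k/(Tb\log T))$ stages in parallel, for a total of

$$O(k^3/\log T)=O(n_0^2/\log T).$$

For larger $n$, use one copy for each of the $(n/n_0)^2$ blocks of size $n_0\times n_0$. $\square$

**Lemma B.5.** *If $n\ge T^{28}$ is a power of two, there is a layered $1/2$-universal architecture of depth between $2$ and $T^2$ and size at most $Cn^2/\log T$.*

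**Proof of Lemma B.5.** Put $m=\lceil\log_2\log T\rceil$. For large $T$, we have $m\ge8$, $2^{m^2}\le T$ and $2^m\ell\le T^2$. We prove the following statement by induction on $i=0,\dots,m$.

> For every power of two $n\ge T^{27}2^{mi}$, there is a layered $1/2$-universal architecture of depth $2^i\ell$ and size at most $w_in^2$, where $w_0=2$ and $w_{i+1}=w_i/2+C/\log T$.

The case $i=m$ proves the lemma, because $w_m\le2^{1-m}+2C/\log T=O(1/\log T)$. For $i=0$, take a dense layer and pad it to depth $\ell$.

Assume the statement for some $i<m$. Let $n\ge T^{27}2^{m(i+1)}$, and normalize the target so that $\|G\|_F=\sqrt n$. Six parallel copies of the architecture of Lemma B.4 leave a residual $E$ with $\|E\|_F\le\sqrt n/64$. Its $s$-th largest singular value is at most $\sqrt{n/s}/64$. Split its singular value decomposition by the index $s$:

$$E=E_{\rm top}+\sum_{j=8}^mE_j+E_{\rm tail}.$$

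The part $E_{\rm top}$ contains the indices $s\le n/2^m$. We represent it exactly by two dense factors, using $2n^2/2^m\le2n^2/\log T$ connections. The part $E_{\rm tail}$ contains the indices $s>n/2^7$. It has operator norm at most $1/4$, and we discard it.

The part $E_j$ contains the indices $n/2^j<s\le n/2^{j-1}$. With $n_j=n/2^j$, we can write

$$E_j=2^{j/2}PQ,\qquad P\in\mathbb R^{n\times n_j},\quad Q\in\mathbb R^{n_j\times n},\quad\|P\|,\|Q\|\le1 .$$

Cut each of $P$ and $Q$ into $2^j$ square blocks, all of operator norm at most one. The induction hypothesis applies in dimension $n_j$. Using $2j$ parallel copies for each block, we approximate it within $2^{-2j}$ in operator norm. This gives

$$\|\widehat P-P\|,\ \|\widehat Q-Q\|\le2^{-3j/2},\qquad\|2^{j/2}\widehat P\widehat Q-E_j\|\le3\cdot2^{-j}.$$

The product is computed in series, at depth $2^{i+1}\ell$. Its size is at most $2\cdot2^j\cdot2j\cdot w_in_j^2=4j2^{-j}w_in^2$.

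Put all the branches in parallel. Their graphs do not depend on $G$. The total error in operator norm is at most $1/4+3\sum_{j\ge8}2^{-j}<1/2$, as (1) requires.

Since $\sum_{j\ge8}4j2^{-j}=36/128<1/2$, the branches for the $E_j$ cost at most $w_in^2/2$ connections. The other branches cost $O(n^2/\log T)$. Padding them to the common depth costs $O(nT^2)$, which is also $O(n^2/\log T)$. This completes the induction. $\square$

**Proof of Theorem 2.1.** A dense layer represents every task exactly with $n^2$ connections. This proves the theorem when $\Lambda$ is below any absolute constant.

Otherwise, let $T$ be the largest power of two with $T^{28}\le\Lambda$. Then $\log T\ge(\log\Lambda)/56$ and $T^2\le L$. Let $n'\in[n,2n)$ be a power of two. Take $\lceil\log_2(1/\varepsilon)\rceil$ parallel copies of the architecture of Lemma B.5 in dimension $n'$. Extending targets by zeros and deleting the extra inputs and outputs preserves (1).

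Choose the smaller of this architecture and the dense layer. Its size is at most

$$Cn^2\min\left\{1,\frac{\log(1/\varepsilon)}{\log\Lambda}\right\}\le2Cn^2\,\frac{\log(1/\varepsilon)}{\log(\Lambda/\varepsilon)}.\qquad\square$$

**Lemma B.6.** *Let $\mathcal A$ have size at most $W$ and depth at most $L$, and let $G$ be a Gaussian task. For all $\rho,x\in(0,1)$,*

$$\mathbb P\big(\operatorname{err}(\mathcal A,G)^2\le1-\rho\big)^2\le(1-\rho x)^N\left(\frac L{1-x}\right)^{2W+1}.\tag{7}$$

*In particular, for $\varepsilon\le1/2$, $L\ge2$ and $W\ge1$,*

$$\mathbb P\big(\operatorname{err}(\mathcal A,G)\le\varepsilon\big)^2\le\varepsilon^N(L/\varepsilon^2)^{2W+1},\tag{8}$$

$$\operatorname{gain}(\mathcal A)\le\frac{CW\log L}N.\tag{9}$$

**Proof of Lemma B.6.** Let $p=\mathbb P(\operatorname{err}(\mathcal A,G)^2\le1-\rho)$, and let $G'$ be an independent copy of $G$. The normalization $z$ of $G+\mathrm iG'$ is uniform on the unit sphere of $\mathbb C^N$.

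The vector $u=M_{\mathcal A}(\theta)+\mathrm iM_{\mathcal A}(\theta')$ is a polynomial of degree at most $L$ in at most $2W$ variables. All values of $u^{\otimes t}$ therefore lie in one space of symmetric tensors of dimension at most $\binom{2W+Lt}{2W}$, namely the span of its coefficients. Let $\Pi_t$ be the orthogonal projection onto this space.

With probability $p^2$, both $G$ and $G'$ have squared relative error at most $1-\rho$. On that event, $\sup_{u\ne0}|u^*z|^2/\|u\|_F^2\ge\rho$. Hence the squared length of $\Pi_tz^{\otimes t}$ is at least $\rho^t$. Taking expectations and using F5 gives

$$p^2\rho^t\binom{N+t-1}t\le\binom{2W+Lt}{2W}.$$

Multiply by $x^t$ and sum over $t\ge0$:

$$\frac{p^2}{(1-\rho x)^N}\le\sum_{j\ge0}\binom{2W+j}{2W}x^{j/L}=(1-x^{1/L})^{-(2W+1)}.$$

Since $1-x^{1/L}\ge(1-x)/L$, this proves (7).

For (8), take $\rho=x=1-\varepsilon^2$, so that $1-\rho x\le2\varepsilon^2\le\varepsilon$. For (9), take $x=1/2$, which gives $p\le\min\{1,e^{-\rho N/4}(2L)^{W+1/2}\}$. Integrating over $\rho$ bounds the gain by $\frac4N\big((W+\frac12)\log(2L)+1\big)$. $\square$

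**Proof of Theorem 2.2.** Put $W=|\mathcal A|$, which is at least one. We may assume $W\le n^2$. The depth is then at most $\min\{L,W\}\le\Lambda^2$. By (8),

$$(2W+1)\cdot2\log(\Lambda/\varepsilon)\ge N\log(1/\varepsilon)-\log4\ge\tfrac N2\log(1/\varepsilon),$$

where the last step uses $N\ge4$ and $\varepsilon\le1/2$. The claim follows from $2W+1\le3W$. $\square$

**Proof of Corollary 3.1.** Put $\lambda=\log\min\{L,W\}$. The depth is at most the size, so (9) gives the upper bound.

If $\lambda$ is below an absolute constant, one layer with $W$ connections gives the lower bound. Otherwise, take $s=\min\{n,\lfloor\sqrt{cW\lambda}\rfloor\}$, with $c$ small and $c\lambda\ge4$. Then $s\ge\sqrt W$, so $\log\min\{L,s\}\ge\lambda/2$.

Theorem 2.1 gives a $1/2$-universal architecture in dimension $s$, of size at most $Cs^2/\lambda\le W$. Apply it to an $s\times s$ corner of the task. That corner holds an expected fraction $s^2/n^2$ of the squared norm, so the gain is at least $3s^2/(4n^2)$. $\square$

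**Proof of Theorem 3.2.** Ignore isolated hidden nodes. An architecture of size at most $W\le N$ has at most $4n^2$ nodes. Up to relabelling hidden nodes, the number of such architectures is at most

$$(4n^2)^{2W}\le n^{8W}.\tag{10}$$

*Upper bound in (5).* Theorem 2.1 and the dense layer give $|\widehat{\mathcal A}|\le W_1$, where $W_1=\lfloor\min\{N,C_\varepsilon N/\log L\}\rfloor$. We claim that, with probability tending to one, also

$$|\widehat{\mathcal A}|\le C_\varepsilon KN/\log n.\tag{11}$$

This is trivial if $K>\log n$, so assume $K\le\log n$. Choose a scalar quantizer with $q=q(\varepsilon)\ge2$ values and mean squared error at most $\varepsilon^2/2$ under $N(0,1)$. By Chebyshev's inequality, quantizing the entries approximates all $K$ tasks to relative error $\varepsilon$ with probability $1-O_\varepsilon(K/N)$.

Now apply Lupanov's construction to each quantized task. Split the inputs into $\lceil n/g\rceil$ groups of size at most $g=\lfloor\frac12\log_qn\rfloor$. For each group, compute all of its at most $\sqrt n$ linear combinations with quantized coefficients. Each output then needs one connection per group. This has depth two and size $O(n^{3/2}+n^2/g)$. Placing the $K$ networks in parallel, with zero weights on the unused ones, proves (11). The two bounds together give the upper bound in (5).

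*Lower bound in (5).* Let $W_0=\lfloor c_\varepsilon N/(\log L+K^{-1}\log n)\rfloor$. By (8), (10) and independence, some architecture of size at most $W_0$ is feasible for (4) with probability at most

$$\exp\!\Big(8W_0\log n+\tfrac K2\big[3W_0\log(L/\varepsilon^2)-N\log2\big]\Big).$$

For $c_\varepsilon$ small enough, this is at most $2^{-KN/4}$.

*Lower bound in (6).* Since $\operatorname{err}\ge\operatorname{err}^2$, inequalities (9) and (11) give

$$\overline{\operatorname{err}}(\widehat{\mathcal A})\ge1-\operatorname{gain}(\widehat{\mathcal A})\ge1-C_\varepsilon\frac{K\log L}{\log n}.$$

*Upper bound in (6).* For a fixed $\mathcal A$, fact F3 and independence give

$$\mathbb P\Big(\overline{\operatorname{err}}(\mathcal A)-\frac1K\sum_{i=1}^K\operatorname{err}(\mathcal A,G_i)\ge s\Big)\le e^{-cKNs^2}.$$

Take $s^2=9W_1\log n/(cKN)$, which is at most $C_\varepsilon K_*/K$. By (10), with probability at least $1-n^{-W_1}$, no architecture of size at most $W_1$ has such a deviation. Every solution of (4) is among these architectures and has average source error at most $\varepsilon$. Hence $\overline{\operatorname{err}}(\widehat{\mathcal A})\le\varepsilon+s$. $\square$
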